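# Thinking Together About Causation: A Complete Logic for Recursive Causal Models with Many Agents and Arbitrary Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbero, Schulz, Smets, Velázquez-Quesada and Xie introduced a logic of interventions, announcements and knowledge for one agent who knows all causal laws, over variables with finite ranges. We give a sound and weakly complete finitary axiomatization for recursive models with finitely many variables of *arbitrary* range and finitely many agents, each knowing a prescribed set of laws. The language has distributed and common knowledge, nested interventions, measurements, and terms for actual and counterfactual values. Equality compares values of the same variable. The logic has the finite model property, and satisfiability is 3EXPTIME-complete when the signature is part of the input. With infinite ranges, effective axiomatization becomes impossible in general if recursiveness is weakened to unique solvability, or if an operator for knowing a value is added.

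## 1 Introduction

Structural equations describe how a system responds to interventions [15, 21]. Reasoning about experiments also requires an account of what the experimenters know. Barbero, Schulz, Smets, Velázquez-Quesada and Xie [6] combined the two in a language with interventions, knowledge and public announcements. Their main theorem is a completeness theorem for one agent who knows all laws, with finite ranges and without nested interventions. They leave open the treatment of nesting, observed experiments, uncertain laws, reference to actual values, and groups of communicating agents.

Some of these restrictions have since been lifted. The closest work is [7], which axiomatizes nested interventions and observed experiments, again for one agent and finite ranges. Barbero and Yang [8] axiomatize team languages with uncertain laws over finite signatures. The following situation lies outside all of these frameworks.

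**Example 1.** The water flow $F$ in a pipe depends on the pressure $P$ and on a valve $B$. Flow and pressure are real numbers. An alarm $A$ is commonly known to respond to the flow alone. Ann knows the law of the alarm but not that of the flow, and Bob knows neither. They open the valve, and Bob watches Ann read the flow meter without seeing the reading himself.

It should now be common knowledge that Ann knows whether the alarm rings. This cannot be derived by a finite case distinction over her possible readings.

We give a finitary, weakly complete proof system for such reasoning (Theorem 2). It covers all the extensions listed above at once, for recursive models with finitely many variables and agents and with ranges of any cardinality. The construction also yields the finite model property (Theorem 3) and a decision procedure, whose triply exponential running time we match with a lower bound (Theorem 4). Two natural further extensions have no effective axiomatization (Theorem 5).

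Several ingredients come from earlier work.

- Knowledge relative to the values of terms extends the modalities of [3], and is a form of guarded quantification [1, 13].
- Reading a value follows [12], reading another agent's information follows [4], and relativized common knowledge is from [9].
- Nested counterfactual terms are standard in causal inference [21].

Infinite ranges are treated without knowledge in [17], and group knowledge of values is treated without causal laws in [5]. The work here lies in making the laws agree across possible worlds on values that no formula at hand names.

**Outline.** Section 2 recalls causal models, and Section 3 explains the obstacle posed by infinite ranges. Section 4 defines the logic, and Section 5 presents the axioms and main results. Section 6 compares the logic with [6, 7] and describes its limits. The longer proofs are in the Appendix.

## 2 The standard causal modelling approach

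A *signature* $\mathcal S$ provides disjoint finite sets $\mathcal U$ and $\mathcal V$ of exogenous and endogenous variables, with $\mathcal X=\mathcal U\cup\mathcal V$ non-empty. Each $X\in\mathcal X$ has a non-empty range $\mathcal R(X)$ of any cardinality. Values are tagged with their variable, so the ranges are disjoint.

**Definition 1 (Causal model).** A *causal model* is a pair $M=\langle\mathcal F,\mathcal A\rangle$. The family $\mathcal F$ gives each $V\in\mathcal V$ a *law* $f_V:\prod_{X\ne V}\mathcal R(X)\to\mathcal R(V)$, and $\mathcal A$ is a valuation of $\mathcal X$ satisfying all the laws. A variable $X$ is a *parent* of $V$ if $f_V$ takes different values on two tuples that agree outside $X$. We require $M$ to be *recursive*: the parent relation has no cycle.

**Definition 2 (Intervention).** An *assignment* $\alpha$ gives values to some of the variables. The model $M_\alpha$ replaces the law of each endogenous variable in $\operatorname{dom}\alpha$ by the assigned constant. Its valuation is the unique one that extends $\alpha$, agrees with $\mathcal A$ on the other exogenous variables, and satisfies the laws of the other endogenous variables.

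## 3 Limitations of the finite systems

With finite ranges, one formula can list the whole table of a law. A finite disjunction then defines parenthood, and a measurement reduces to finitely many announcements. None of this is possible with infinite ranges.

There is also a more serious obstacle. Knowing a law imposes a functional dependence *between* worlds: equal inputs must give equal outputs. Interventions impose equalities *within* a world: setting a variable to the value it already has changes no value. Modal logic with functional dependence and equality is undecidable [14].

We use recursiveness to overcome this. A finite set of values stays finite when it is closed under recursive laws. Each world can therefore be described by a finite causal model, and the task becomes that of gluing these models along the values and laws that they share.

## 4 Epistemic causal models

From now on, a signature also provides a finite non-empty set $\mathrm{Ag}$ of agents and, for each agent $a$, a set $\mathcal V_a\subseteq\mathcal V$ of variables whose laws she knows. Put $\mathcal V_G=\bigcup_{a\in G}\mathcal V_a$.

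**Definition 3 (Epistemic causal model).** An *epistemic causal model* $E$ consists of a non-empty set $W$ of worlds, equivalence relations $\sim_a$ on $W$, and a causal model $M^w=\langle\mathcal F^w,\mathcal A^w\rangle$ for each world. We require $f_V^w=f_V^v$ whenever $w\sim_a v$ and $V\in\mathcal V_a$.

**Definition 4 (Terms).** Each $c\in\mathcal R(Z)$ is a term of sort $Z$, with value $c^M=c$. Suppose that $\beta=(\vec X{=}\vec t\,)$ is a partial map giving variables terms of their own sorts. Then $Z_\beta$ is a term of sort $Z$, and $(Z_\beta)^M$ is the value of $Z$ in $M_{\vec X=\vec t^{\,M}}$.

We write $Z$ for $Z_\emptyset$ and $t^w$ for $t^{M^w}$. We write $\mathsf f_V(\vec t\,)$ for $V_\beta$ when $\beta$ assigns $\vec t$ to all variables other than $V$. Its value is $f_V(\vec t^{\,M})$.

A *guard* $\rho$ is a finite set of pairs of terms, with the two terms in each pair of the same sort. We write $\vec s/\vec t$ for $\{(s_1,t_1),\dots,(s_m,t_m)\}$. A *label* is a pair $\lambda=(G,\rho)$ with $\emptyset\ne G\subseteq\mathrm{Ag}$. It determines the relation

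$$w\,R_\lambda\,v\quad\text{iff}\quad w\sim_a v\text{ for all }a\in G,\ \text{ and }\ s^w=t^v\text{ for all }(s,t)\in\rho .$$

**Definition 5 (Language).** Formulas and actions of $\mathcal L_{GKC}$ are given by

$$\begin{aligned}\phi&::= s{=}t\mid X\rightsquigarrow V\mid\neg\phi\mid\phi\wedge\phi\mid K_\lambda\phi\mid C_\Lambda(\phi,\phi)\mid[\delta]\phi,\\ \delta&::=\alpha\mid\phi!\mid a?t\mid a?b .\end{aligned}$$

Here $s$ and $t$ have the same sort, $X\ne V\in\mathcal V$, $\Lambda$ is a finite set of labels, $\alpha$ is an assignment, and $a,b\in\mathrm{Ag}$. A formula without actions is *static*.

We write $K_G^\rho$ and $R_G^\rho$ when $\lambda=(G,\rho)$, omit empty guards, and put $\hat K=\neg K\neg$. The formula $\top$ is $X{=}X$ for a fixed variable $X$.

**Definition 6 (Semantics).** The precondition $\mathrm{pre}_\delta$ is $\psi$ if $\delta=\psi!$, and $\top$ otherwise. The updated model $E^\delta$ is obtained as follows.

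- The intervention $\alpha$ replaces each $M^w$ by $M^w_\alpha$.
- The announcement $\psi!$ restricts $E$ to the worlds satisfying $\psi$.
- The measurement $a?t$ intersects $\sim_a$ with $\{(w,v):t^w=t^v\}$.
- The communication $a?b$ intersects $\sim_a$ with $\sim_b$.

Boolean connectives are classical, and the other clauses are these.

| Formula | True at $(E,w)$ iff |
|---|---|
| $s{=}t$ | $s^w=t^w$ |
| $X\rightsquigarrow V$ | $X$ is a parent of $V$ in $M^w$ |
| $K_\lambda\phi$ | $\phi$ holds at every $v$ with $wR_\lambda v$ |
| $C_\Lambda(\psi,\phi)$ | $\phi$ holds at $w_m$ for every path $w=w_0,\dots,w_m$ ($m\ge0$) in $\bigcup_{\lambda\in\Lambda}R_\lambda$ such that $w_1,\dots,w_m$ satisfy $\psi$ |
| $[\delta]\phi$ | $(E,w)\models\mathrm{pre}_\delta$ implies $(E^\delta,w)\models\phi$ |

Whenever its precondition holds somewhere, an action produces an epistemic causal model over the same signature.

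The operator $K_G$ is distributed knowledge. Common knowledge $C\phi$ is $C_\Lambda(\top,\phi)$ with $\Lambda=\{(\{a\},\emptyset):a\in\mathrm{Ag}\}$. The formula $K_G^{\vec s/\vec t}\phi$ says that $G$ knows $\phi$ on the supposition that $\vec t$ has the values that $\vec s$ actually has. With finite ranges it is equivalent to $\bigwedge_{\vec c}\big(\vec s{=}\vec c\to K_G(\vec t{=}\vec c\to\phi)\big)$.

In Example 1, let $a$ be Ann, so that $\mathcal V_a=\{A\}$. The desired inference is the valid formula

$$C\big(\neg(P\rightsquigarrow A)\wedge\neg(B\rightsquigarrow A)\big)\to[B{=}1][a?F]\,C\big(K_a(A{=}1)\vee K_a(A{=}0)\big).$$

Terms can also hold variables at their actual values, as definitions of token causation require [16]. For instance, $A_{B=0}\ne A\wedge A_{B=0,F=F}=A$ says that closing the valve would change the alarm, but would not do so if the flow were kept as it is.

## 5 Axiomatization

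Fix one element of each infinite range. These elements, together with all elements of finite ranges, are the *basic values*. Relational composition, written $\rho;\sigma$, is read from left to right.

For an assignment $\alpha$, put $c^\alpha=c$ and $(Z_{\vec X=\vec t})^\alpha=Z_{\alpha',\,\vec X=\vec t^{\,\alpha}}$, where $\alpha'$ is $\alpha$ restricted to the variables outside $\vec X$. An action $\delta$ transforms atoms $p$ and labels $\lambda$ into $p^\delta$ and $\lambda^\delta$ as follows. In all cases not listed, nothing changes.

- The action $\alpha$ replaces each term $t$ of an equality or guard by $t^\alpha$. It replaces $X\rightsquigarrow V$ by $\neg\top$ if $V\in\operatorname{dom}\alpha$.
- If $a\in G$, then $(G,\rho)^{a?t}=(G,\rho\cup\{(t,t)\})$ and $(G,\rho)^{a?b}=(G\cup\{b\},\rho)$.

**Table 1.** The axiom system $\mathsf L_{GKC}$.

| Name | Axiom or rule |
|---|---|
| | *Propositional and equality* |
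| P, MP | tautologies and modus ponens |
| EQ | $t{=}t$; $\ (s{=}t\wedge s{=}r)\to t{=}r$; $\ \vec s{=}\vec t\to\mathsf f_V(\vec s){=}\mathsf f_V(\vec t)$ |
| | *Intervention* |
| HP1 | $c\ne d$, for distinct values $c,d$ of one sort |
| HP2 | $\bigvee_{c\in\mathcal R(Z)}t{=}c$, for $t$ of sort $Z$ and $\mathcal R(Z)$ finite |
| HP4 | $Z_\beta{=}\beta(Z)$, for $Z\in\operatorname{dom}\beta$ |
| EX | $U_\beta{=}U$, for $U\in\mathcal U\setminus\operatorname{dom}\beta$ |
| SE | $V_\beta{=}\mathsf f_V\big((X_\beta)_{X\ne V}\big)$, for $V\in\mathcal V\setminus\operatorname{dom}\beta$ |
| HP6 | $\neg(V_0\rightsquigarrow V_1\wedge\dots\wedge V_m\rightsquigarrow V_0)$, for $m\ge1$ |
| PA1 | $\mathsf f_V(\vec s)\ne\mathsf f_V(\vec t)\to X\rightsquigarrow V$, for $\vec s,\vec t$ identical outside $X$ |
| PA2 | $\neg(X\rightsquigarrow V)$, if $\mathcal R(X)$ or $\mathcal R(V)$ is a singleton |
| PA3 | $\big(X\rightsquigarrow V\wedge\bigwedge_Y\neg(Y\rightsquigarrow V)\big)\to\bigvee_{\vec c,\vec d}\mathsf f_V(\vec c)\ne\mathsf f_V(\vec d)$ |
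| | *Epistemic* |
| K, N | $K_\lambda(\phi\to\psi)\to(K_\lambda\phi\to K_\lambda\psi)$; from $\phi$ infer $K_\lambda\phi$ |
| T | $(\vec s{=}\vec t\wedge K_G^{\vec s/\vec t}\phi)\to\phi$ |
| B | $\phi\to K_G^\rho\hat K_G^{\rho^{-1}}\phi$ |
| 4 | $K_G^{\rho;\sigma}\phi\to K_G^\rho K_G^\sigma\phi$ |
| M | $K_G^\rho\phi\to K_H^\sigma\phi$, for $G\subseteq H$ and $\rho\subseteq\sigma$ |
| TE | $s{=}s'\to K_G^\rho(t{=}t')$, for $(s,t),(s',t')\in\rho$ |
| RC | $K_G^{\rho\cup\{(c,c)\}}\phi\to K_G^\rho\phi$ |
| C1 | $C_\Lambda(\psi,\phi)\to\phi\wedge\bigwedge_{\lambda\in\Lambda}K_\lambda(\psi\to C_\Lambda(\psi,\phi))$ |
| C2 | from $\xi\to\phi\wedge\bigwedge_{\lambda\in\Lambda}K_\lambda(\psi\to\xi)$ infer $\xi\to C_\Lambda(\psi,\phi)$ |
| | *Knowledge of laws, for $V\in\mathcal V_G$* |
| KL | $K_G^{\rho\cup\{(\mathsf f_V(\vec s),\,\mathsf f_V(\vec t))\}}\phi\to K_G^\rho\phi$, for $\vec s/\vec t\subseteq\rho$ |
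| KP | $X\rightsquigarrow V\to K_G(X\rightsquigarrow V)$ |
| | *Actions* |
| R1 | $[\delta]p\leftrightarrow(\mathrm{pre}_\delta\to p^\delta)$, for atoms $p$ |
| R2 | $[\delta]\neg\phi\leftrightarrow(\mathrm{pre}_\delta\to\neg[\delta]\phi)$ |
| R3 | $[\delta](\phi\wedge\psi)\leftrightarrow([\delta]\phi\wedge[\delta]\psi)$ |
| R4 | $[\delta]K_\lambda\phi\leftrightarrow(\mathrm{pre}_\delta\to K_{\lambda^\delta}[\delta]\phi)$ |
| R5 | $[\delta]C_\Lambda(\psi,\phi)\leftrightarrow\big(\mathrm{pre}_\delta\to C_{\Lambda^\delta}(\mathrm{pre}_\delta\wedge[\delta]\psi,[\delta]\phi)\big)$ |
| RE | replacement of provably equivalent subformulas |

In PA3, $Y$ ranges over the variables other than $V$ that have infinite range, and $\vec c,\vec d$ range over tuples of basic values that agree outside $X$.

**Theorem 1.** *For every signature, $\mathsf L_{GKC}$ is sound for epistemic causal models.*

*Proof.* EQ, HP1 and HP2 are immediate. HP4, EX and SE are the three conditions on the valuation in Definition 2, while HP6, PA1 and PA2 follow from Definition 1. Under the antecedent of PA3, $f_V$ ignores all coordinates with infinite range. These coordinates can be made basic in any witness to $X\rightsquigarrow V$.

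If $\vec s^{\,w}=\vec t^{\,w}$, then $wR_G^{\vec s/\vec t}w$. The converse of $R_G^\rho$ is $R_G^{\rho^{-1}}$, we have $R_G^\rho;R_G^\sigma\subseteq R_G^{\rho;\sigma}$, and enlarging a label shrinks its relation. These facts give T, B, 4 and M. For TE, use $t^v=s^w=s'^w=t'^v$. If $wR_G^\rho v$ and $V\in\mathcal V_G$, then $f_V^w=f_V^v$. This gives KP, and shows that the pair added in KL does not change the relation. Neither does the pair added in RC. K, N, C1 and C2 are standard.

A later intervention overrides an earlier one on their common variables, so induction on terms gives $(t^\alpha)^M=t^{M_\alpha}$. Hence, for every action $\delta$ and on the surviving worlds, $p$ holds in $E^\delta$ exactly where $p^\delta$ holds in $E$, and $R_\lambda$ in $E^\delta$ coincides with $R_{\lambda^\delta}$ in $E$. This gives R1–R5. RE is sound because updates stay within the class of models. ∎

Completeness takes three steps. We eliminate actions, extract a finite family of finite causal models from the maximal consistent sets, and glue copies of these models together.

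**Theorem 2.** *For every signature, whatever the cardinalities of its ranges, each formula of $\mathcal L_{GKC}$ that is valid in epistemic causal models is derivable in $\mathsf L_{GKC}$.*

*Proof.* See Appendix A.1. ∎

Strong completeness is impossible for a finitary system. If $\mathcal R(X)$ is infinite, then $\{X\ne c:c\in\mathcal R(X)\}$ is finitely satisfiable but has no model.

A *finite restriction of $\mathcal S$ for $\phi$* replaces each infinite range by a non-empty finite subset that contains the values of that sort occurring in $\phi$.

**Theorem 3.** *The following are equivalent.*

1. *$\phi$ is satisfiable over $\mathcal S$.*
2. *$\phi$ is satisfiable over some finite restriction of $\mathcal S$ for $\phi$.*
3. *$\phi$ has a model with finitely many worlds over every finite restriction for $\phi$ in which the restricted ranges are large enough.*

**Theorem 4.** *Deciding whether a given formula is satisfiable over a given signature is 3EXPTIME-complete, when finite ranges are listed and infinite ranges are copies of $\mathbb N$. Hardness holds for one agent who knows all laws, and for static formulas without $C$ and $\rightsquigarrow$.*

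*Proofs.* See Appendices A.2 and A.3. ∎

## 6 Discussion

We first compare the logic with that of [6]. A model there is a recursive family $\mathcal F$ with a set $\mathcal T$ of valuations satisfying it, one of which is actual. The operator $K$ quantifies over $\mathcal T$, announcements restrict $\mathcal T$, and interventions act on $\mathcal F$ and on every valuation. Reading $K$ as $K_a$, the language $\mathcal L_{PAKC}$ of [6] is a fragment of $\mathcal L_{GKC}$.

**Proposition 1.** *Let $\mathrm{Ag}=\{a\}$ and $\mathcal V_a=\mathcal V$. A formula of $\mathcal L_{PAKC}$ is valid in the sense of [6] iff it is derivable in $\mathsf L_{GKC}$. This remains true with nested interventions and arbitrary ranges.*

*Proof.* Send $(E,w)$ to $(\mathcal F^w,\{\mathcal A^v:v\sim_a w\},\mathcal A^w)$. Every pointed model of [6] arises in this way, by taking $W=\mathcal T$ and $\sim_a$ universal. The map preserves truth, by induction on formulas. The cases of atoms, connectives and $K$ are immediate. The map commutes with interventions by definition, and with $\psi!$ by the hypothesis for $\psi$. Now apply Theorems 1 and 2. ∎

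Some axiom for knowledge of laws is necessary. The later system of [7] has one, but the system printed in the arXiv version of [6] does not.

**Proposition 2.** *For binary variables $U\in\mathcal U$ and $V\in\mathcal V$ and no others, the formula $[U{=}0]V{=}1\to K[U{=}0]V{=}1$ is valid in the sense of [6], but is not derivable from Table 1 of [6].*

*Proof.* The antecedent says that $f_V(0)=1$, which does not depend on the valuation. So the formula is valid. The axioms of that table are principles about single recursive models, S5, and reduction laws that follow from R1–R4. These axioms and the accompanying rules remain sound when $\mathcal V_a=\emptyset$. In that class, two indistinguishable worlds with the constant laws $f_V=1$ and $f_V=0$ refute the formula. ∎

In [7], an experiment also reveals the values of designated observables $O_1,\dots,O_m$. This is the composite $[\alpha][a?O_1]\cdots[a?O_m]$. Here observed and hypothetical interventions can be mixed, and different agents can observe different variables.

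Two further extensions suggest themselves. Halpern [15] also axiomatizes *unique-solution* models over finite signatures. These may be cyclic, but have exactly one solution for each intervention and each setting of the exogenous variables. One might also add an atom $\mathrm{Kv}_a\,t$, true at $w$ iff $t$ is constant on the $\sim_a$-class of $w$. For a sort with finite range, this is already definable as $\bigvee_cK_a(t{=}c)$. Neither extension can be axiomatized in general.

**Theorem 5.** *There is a signature with countable ranges and one agent, who knows all laws, for which validity is $\Pi^1_1$-hard after either of these changes:*

1. *unique-solution models replace recursive ones;*
2. *the atoms $\mathrm{Kv}_a\,t$ are added.*

*In particular, neither set of validities is recursively enumerable.*

*Proof.* See Appendix A.4. ∎

The second case builds on the interaction between dependence and equality found in [14].

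## 7 Conclusions

Completeness for causal and epistemic reasoning does not require finite ranges, a single agent, or knowledge of all laws. The proof rests instead on the finiteness of the set of values that recursive laws generate from finitely many inputs. We have not treated infinitely many variables, private actions, or ranges with additional structure. Ordered ranges are a natural next case, since they would allow statements about thresholds.

## A Appendix

### A.1 Proof of Theorem 2

#### A.1.1 From $\mathcal L_{GKC}$ to its static fragment

**Lemma 1.** *Every formula is provably equivalent to a static formula that contains no new values and is computable in exponential time.*

*Proof.* Suppose that $\chi$ and $\mathrm{pre}_\delta$ are static. By induction on $\chi$, R1–R5 and RE turn $[\delta]\chi$ into a static formula. Each axiom uses each immediate subformula of $\chi$ once, so the result has size $O(|\delta|\,|\chi|)$. Eliminating actions from the inside out gives size $2^{O(|\phi|)}$ for an arbitrary formula $\phi$. ∎

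It remains to satisfy each consistent static formula.

#### A.1.2 Types and links

Fix a static formula $\phi_0$. Let $N$ be the finite set consisting of the basic values and the values in $\phi_0$. An *$N$-term* is a term containing no other values. Let $\Sigma$ consist of the subformulas of $\phi_0$, together with the subformulas of $K_\lambda(\psi\to\gamma)$ for each subformula $\gamma=C_\Lambda(\psi,\chi)$ of $\phi_0$ and each $\lambda\in\Lambda$.

For each $\kappa=K_H^\rho\chi\in\Sigma$, fix a listing $\rho=\vec s/\vec t$. For a tuple $\vec r$ of the same sorts as $\vec s$, put $\kappa(\vec r)=K_H^{\vec r/\vec t}\chi$.

**Definition 7 (Type).** A *type* $q$ consists of the following data.

- Disjoint finite sets $B_q(X)\supseteq N\cap\mathcal R(X)$, equal to $\mathcal R(X)$ when that is finite. Their union is $B_q$.
- A causal model $M^q$ with these ranges. It gives each $N$-term $t$ a value $t^q$.
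- Sets $P_q(V)\subseteq\mathcal X\setminus\{V\}$, for $V\in\mathcal V$, that form an acyclic graph.
- A set $\Sigma_q\subseteq\Sigma$.
- For each $\kappa=K_H^{\vec s/\vec t}\chi\in\Sigma$, a set $\kappa^q$ of tuples from $B_q$ with the sorts of $\vec s$.

We require:

- **(T1)** $P_q(V)$ includes the parents of $V$ in $M^q$, with equality if $\mathcal R(X)$ is finite for all $X\in P_q(V)$. If $X\in P_q(V)$, neither $\mathcal R(X)$ nor $\mathcal R(V)$ is a singleton.
- **(T2)** Within $\Sigma$, membership in $\Sigma_q$ respects the Boolean connectives. Moreover, $s{=}t\in\Sigma_q$ iff $s^q=t^q$, and $X\rightsquigarrow V\in\Sigma_q$ iff $X\in P_q(V)$.
- **(T3)** For $\kappa$ as above, $\kappa\in\Sigma_q$ iff $\vec s^{\,q}\in\kappa^q$. If $\vec t^{\,q}\in\kappa^q$, then $\chi\in\Sigma_q$.
- **(T4)** If $\gamma=C_\Lambda(\psi,\chi)\in\Sigma_q$, then $\chi\in\Sigma_q$ and $K_\lambda(\psi\to\gamma)\in\Sigma_q$ for all $\lambda\in\Lambda$.

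A link records which agents cannot distinguish two worlds, and which laws and values the worlds share.

**Definition 8 (Link).** A *link* from $q$ to $q'$ is a triple $(G,L,\pi)$. Here $G\subseteq\mathrm{Ag}$ may be empty, $\mathcal V_G\subseteq L\subseteq\mathcal V$, and $\pi$ is a sort-preserving partial injection from $B_q$ to $B_{q'}$. We require:

- **(L1)** $\pi(c)=c$ for all $c\in N$.
- **(L2)** For $V\in L$, we have $P_q(V)=P_{q'}(V)$. If $\pi$ is defined on an argument tuple $\vec b$, it maps $f_V^q(\vec b)$ to $f_V^{q'}(\pi\vec b)$.
- **(L3)** For $\kappa=K_H^\rho\chi\in\Sigma$ with $H\subseteq G$, and $\vec b$ from $\operatorname{dom}\pi$, we have $\vec b\in\kappa^q$ iff $\pi\vec b\in\kappa^{q'}$.

The triple $(\mathrm{Ag},\mathcal V,\mathrm{id})$ is a link from $q$ to itself. Each condition is preserved by taking the inverse $(G,L,\pi^{-1})$, and by composing consecutive links to $(G\cap G',L\cap L',\pi;\pi')$.

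For $\lambda=(H,\vec s/\vec t)$, write $q\to_\lambda q'$ if some link from $q$ to $q'$ has $H\subseteq G$ and $\pi\vec s^{\,q}=\vec t^{\,q'}$. By (T3) and (L3),

$$K_\lambda\chi\in\Sigma_q\ \text{ and }\ q\to_\lambda q'\quad\text{imply}\quad\chi\in\Sigma_{q'}.\tag{1}$$

**Definition 9 (Quasi-model).** A *quasi-model* for $\phi_0$ is a finite set $Q$ of types, with $\phi_0\in\Sigma_{q_0}$ for some $q_0\in Q$, such that every $q\in Q$ satisfies:

- **(Q1)** If $K_\lambda\chi\in\Sigma\setminus\Sigma_q$, then $q\to_\lambda q'$ for some $q'\in Q$ with $\chi\notin\Sigma_{q'}$.
- **(Q2)** If $C_\Lambda(\psi,\chi)\in\Sigma\setminus\Sigma_q$, some path in $Q$ of length at least $0$, with labels in $\Lambda$, leads from $q$ to a type $q'$ with $\chi\notin\Sigma_{q'}$. Every type $r$ on the path after the first has $\psi\in\Sigma_r$.

#### A.1.3 The canonical quasi-model

Let $\Gamma,\Delta$ range over maximal consistent sets. Write $\Gamma\rhd_\lambda\Delta$ if $K_\lambda\phi\in\Gamma$ always implies $\phi\in\Delta$. As in every normal modal logic, $K_\lambda\phi\notin\Gamma$ implies $\Gamma\rhd_\lambda\Delta$ for some $\Delta$ omitting $\phi$. By B, $\Gamma\rhd_G^\sigma\Delta$ implies $\Delta\rhd_G^{\sigma^{-1}}\Gamma$.

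**Lemma 2.** *Let $\kappa=K_H^{\vec s/\vec t}\chi\in\Sigma$. If $\Gamma\rhd_G^\sigma\Delta$, $H\subseteq G$ and $\vec r/\vec r\,'\subseteq\sigma$, then $\kappa(\vec r)\in\Gamma$ iff $\kappa(\vec r\,')\in\Delta$.*

*Proof.* We have $\vec r/\vec t\subseteq\sigma;(\vec r\,'/\vec t)$. So M and 4 prove $\kappa(\vec r)\to K_H^\sigma\kappa(\vec r\,')$, and M replaces $K_H^\sigma$ by $K_G^\sigma$. This gives one direction. The other follows by using $\sigma^{-1}$. ∎

By EQ, the condition $s{=}t\in\Gamma$ is an equivalence relation on the $N$-terms of each sort. Write $[t]$ or $[t]_\Gamma$ for the classes. By HP1 we may identify $[c]$ with $c$. Define $q=q_\Gamma$ by letting $B_q(X)$ be the set of classes of sort $X$, and putting

$$f_V^q([\vec t\,])=[\mathsf f_V(\vec t\,)],\qquad\mathcal A^q(X)=[X],\qquad P_q(V)=\{X:X\rightsquigarrow V\in\Gamma\},$$

$$\Sigma_q=\Sigma\cap\Gamma,\qquad\kappa^q=\{[\vec r\,]:\kappa(\vec r)\in\Gamma\}.$$

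Put $k=|\mathcal X|$ and $\mathbf b=(|N|+1)^{2^k}$.

**Lemma 3.** *The structure $q=q_\Gamma$ is a type, with $t^q=[t]$ for all $N$-terms $t$ and $|B_q(X)|\le\mathbf b$ for all $X$. With a suitable naming of its elements, $q_\Gamma$ is determined by $\Gamma\cap\Phi$, for a fixed finite set $\Phi$ of formulas.*

*Proof.* The laws are well defined by EQ. By PA1 the parents of $V$ lie in $P_q(V)$, and by HP6 these sets form an acyclic graph. By SE, $\mathcal A^q$ satisfies the laws.

By HP4, EX and SE, the valuation $X\mapsto[X_\beta]$ meets the three conditions of Definition 2 for the assignment $X\mapsto[\beta(X)]$. Induction on terms therefore gives $t^q=[t]$.

For finiteness, note that induction on terms, using the same three axioms, shows that each element of $B_q(X)$ is of one of three kinds. It lies in $N$, or it is $[X]$ with $X$ exogenous, or it is a value of $f_X^q$. In the last case, all arguments outside $P_q(X)$ can be taken to be basic.

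List the variables as $X_1,\dots,X_k$ so that the members of each $P_q(V)$ precede $V$. Then

$$|B_q(X_i)|\le|N|+\prod_{j<i}|B_q(X_j)|,$$

and so $|B_q(X_i)|\le(|N|+1)^{2^{i-1}}$. Give values depth $0$, and give $Z_\beta$ depth one more than the greatest depth in $\beta$ (depth $1$ if $\beta$ is empty). The same induction on $i$ shows that each class of sort $X_i$ contains a term of depth at most $i$. For finite ranges, HP2 gives $B_q(X)=\mathcal R(X)$.

The rest of (T1) follows from PA2 and PA3. Condition (T2) follows from $t^q=[t]$ and maximal consistency, and (T4) from C1. If $[\vec r\,]=[\vec r\,']$, then $\Gamma\rhd_{\mathrm{Ag}}^{\vec r/\vec r\,'}\Gamma$ by T. Lemma 2 then shows that $[\vec r\,]\in\kappa^q$ iff $\kappa(\vec r)\in\Gamma$, for every choice of representatives. This and T give (T3).

Finally, fix a list of the finitely many $N$-terms of depth at most $k$, beginning with $N$, and name each class by its first member. Let $\Phi$ contain $\Sigma$, all atoms $X\rightsquigarrow V$, all equalities between $N$-terms of depth at most $k+1$, and all $\kappa(\vec r)$ with $\vec r$ from the list. ∎

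**Lemma 4.** *If $\rho$ consists of $N$-terms and $\Gamma\rhd_G^\rho\Delta$, then $q_\Gamma\to_{(G,\rho)}q_\Delta$.*

*Proof.* Each guard $\sigma$ of $N$-terms induces a relation

$$\pi_\sigma=\{([s]_\Gamma,[t]_\Delta):(s,t)\in\sigma\}$$

between two finite sets. Among the guards $\sigma\supseteq\rho$ with $\Gamma\rhd_G^\sigma\Delta$, choose one for which $\pi=\pi_\sigma$ is maximal. We show that $(G,\mathcal V_G,\pi)$ is a link.

Axiom TE, used in both directions, makes $\pi$ a partial injection. By RC, adding $(c,c)$ to $\sigma$ preserves $\Gamma\rhd_G^\sigma\Delta$, so maximality gives (L1).

Let $V\in\mathcal V_G$. By KP and M, used in both directions, the two sets $P(V)$ agree. If $\pi$ is defined on $\vec b$, choose $\vec s/\vec t\subseteq\sigma$ representing $\vec b$ and $\pi\vec b$. By KL we may add $(\mathsf f_V(\vec s),\mathsf f_V(\vec t))$ to $\sigma$, so maximality gives (L2). Condition (L3) is Lemma 2. ∎

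**Proposition 3.** *A consistent $\phi_0$ has a quasi-model in which all sets $B_q(X)$ have size at most $\mathbf b$.*

*Proof.* Let $Q$ be the set of all $q_\Gamma$. It is finite by Lemma 3, and satisfies (Q1) by Lemma 4.

For (Q2) we use the argument of Kozen and Parikh [19]. Fix $\gamma=C_\Lambda(\psi,\chi)\in\Sigma$. Let $S$ be the set of types in $Q$ from which no path as in (Q2) starts. By Lemma 3, some Boolean combination $\xi$ of members of $\Phi$ belongs to $\Gamma$ exactly when $q_\Gamma\in S$.

If $q_\Gamma\in S$, then $\chi\in\Gamma$. If also $\lambda\in\Lambda$, $\Gamma\rhd_\lambda\Delta$ and $\psi\in\Delta$, then $q_\Delta\in S$ by Lemma 4. Hence every maximal consistent set contains

$$\xi\to\chi\wedge\bigwedge_{\lambda\in\Lambda}K_\lambda(\psi\to\xi).$$

This formula is therefore a theorem, and C2 gives $\vdash\xi\to\gamma$. So $\gamma\notin\Sigma_q$ implies $q\notin S$, as required. ∎

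#### A.1.4 From a quasi-model to a model

We arrange copies of the types so that the *entire* overlap between any two copies is a single link. This is what makes their laws compatible. The use of groups to control overlaps follows Otto [20].

**Lemma 5.** *Let $\mathbb M$ be a finite set of partial injections of a set $\Omega$ that contains $\mathrm{id}_\Omega$ and is closed under composition and inverses. There are a countable group $\mathbb G$ and a map $\theta:\mathbb G\to\mathbb M$ with*

$$\theta(1)=\mathrm{id}_\Omega,\qquad\theta(g^{-1})=\theta(g)^{-1},\qquad\theta(g);\theta(h)\subseteq\theta(gh),$$

*such that each member of $\mathbb M$ is included in some $\theta(g)$. Moreover, $\mathbb G$ can be chosen finite.*

*Proof.* Take the free group on $\mathbb M$, and let $\theta(g)$ be the composite along the reduced word of $g$. Cancelling an adjacent pair $m;m^{-1}$ can only enlarge a composite. This proves the first claim.

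For the second, we use the theorem of Auinger, Bitterlich and Otto [2, Theorem 2.7]: every finite inverse monoid is a homomorphic image of a finite *F-inverse* monoid. This is an inverse monoid in which each class of the least group congruence has a greatest element in the natural order.

Apply the theorem to $\mathbb M$. Let $\mathbb G$ be the group of classes, and $m_g$ the greatest element of the class $g$. Then $m_1=1$, $m_{g^{-1}}=m_g^{-1}$ and $m_gm_h\le m_{gh}$. Let $\theta(g)$ be the image of $m_g$. Homomorphisms preserve the natural order, which in $\mathbb M$ is inclusion, so $\theta$ has the required properties. ∎

Finiteness of $\mathbb G$ is needed only for Theorem 3.

**Proposition 4.** *If $\phi_0$ has a quasi-model $Q$, then $\phi_0$ is satisfiable.*

*Proof.* **Worlds.** Put $\Omega_q=\{q\}\times(\mathrm{Ag}\sqcup\mathcal V\sqcup B_q)$ and $\Omega=\bigcup_{q\in Q}\Omega_q$. Regard a link $(G,L,\pi)$ from $q$ to $q'$ as the partial injection $\mathrm{id}_G\cup\mathrm{id}_L\cup\pi$ from $\Omega_q$ to $\Omega_{q'}$. It is non-empty by (L1). Apply Lemma 5 to the set of all links between members of $Q$, together with $\emptyset$ and $\mathrm{id}_\Omega$.

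For $w=(q,g)$ and $v=(q',h)$ in $Q\times\mathbb G$, put $q_w=q$ and

$$\ell_{wv}=\theta(g^{-1}h)\cap(\Omega_q\times\Omega_{q'}).$$

This is either empty or a link from $q$ to $q'$, and

$$\ell_{ww}=\mathrm{id},\qquad\ell_{vw}=\ell_{wv}^{-1},\qquad\ell_{wv};\ell_{vu}\subseteq\ell_{wu}.\tag{2}$$

Composites of consecutive links are links, so $\ell_{wv}\ne\emptyset$ defines an equivalence relation. Let $W$ be the class of $(q_0,1)$. For $w,v\in W$, write $\ell_{wv}=(G_{wv},L_{wv},\pi_{wv})$. Then

$$\text{each link from }q_w\text{ to }q'\in Q\text{ is included in some }\ell_{wv}\text{ with }q_v=q'.\tag{3}$$

Indeed, if the link is included in $\theta(h)$ and $w=(q,g)$, take $v=(q',gh)$.

Define $w\sim_a v$ iff $a\in G_{wv}$, and $w\equiv_V v$ iff $V\in L_{wv}$. These are equivalence relations by (2), and $\sim_a$ refines $\equiv_V$ when $V\in\mathcal V_a$.

**Values.** On pairs $(w,b)$ with $b\in B_{q_w}$, identify $(w,b)$ with $(v,b')$ when $\pi_{wv}(b)=b'$. By (2), this is an equivalence relation that identifies no two elements at the same world. By (L1), each $c\in N$ determines one class.

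If $\mathcal R(X)$ is finite, these are all the classes of sort $X$. Otherwise there are at most countably many classes of sort $X$. Embed them in $\mathcal R(X)$, sending the class of $c\in N$ to $c$ and leaving two values unused. We obtain injections $\iota_w$ of $B_{q_w}$ into the ranges. They fix $N$ and satisfy

$$\iota_w(b)=\iota_v(b')\quad\text{iff}\quad\pi_{wv}(b)=b'.\tag{4}$$

**Laws.** Fix $V$ and an $\equiv_V$-class $D$. By (L2), the set $P=P_{q_w}(V)$ is the same for all $w\in D$. We seek a law $f$ whose parents are exactly $P$ and which satisfies

$$f(\iota_w\vec b)=\iota_w\big(f_V^{q_w}(\vec b)\big)\quad\text{for all }w\in D\text{ and all argument tuples }\vec b.\tag{5}$$

First, (5) consistently defines a partial function of the coordinates in $P$. Suppose that $\iota_w\vec b$ and $\iota_v\vec b'$ agree on $P$. By (T1), we may replace the other coordinates of both tuples by the same basic values without changing the outputs. Then $\pi_{wv}\vec b=\vec b'$ by (4). Since $V\in L_{wv}$, (L2) and (4) show that the two prescribed outputs agree.

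If all members of $P$ have finite range, this partial function is total. Its parents are exactly $P$, by (T1) and the injectivity of $\iota_w$.

Otherwise choose $Y\in P$ with infinite range, and let $y_0,y_1$ be its unused values. By (T1), there are distinct $c_0,c_1\in\mathcal R(V)$. Give the output $c_1$ to one $P$-tuple with $Y$-coordinate $y_1$, and give $c_0$ to all $P$-tuples that are still undefined. At the chosen tuple, changing $y_1$ to $y_0$ changes the output. So does changing any other coordinate in $P$, which is possible by (T1). Again the parents are exactly $P$.

Put $f_V^w=f$ for all $w\in D$, and put $\mathcal A^w=\iota_w\circ\mathcal A^{q_w}$. The laws at $w$ are recursive, since their graph is $P_{q_w}$. The valuation satisfies them by (5). Each agent knows the required laws, because $\sim_a$ refines $\equiv_V$ for $V\in\mathcal V_a$. We have built an epistemic causal model $E$.

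**Truth.** By (5), $\iota_w$ sends the solution of $M^{q_w}$ under $\vec X{=}\vec b$ to the solution of $M^w$ under $\vec X{=}\iota_w\vec b$. Induction on terms gives $t^w=\iota_w(t^{q_w})$ for every $N$-term $t$. Let $\lambda=(H,\vec s/\vec t)$ occur in $\Sigma$. By (4),

$$wR_\lambda v\quad\text{iff}\quad H\subseteq G_{wv}\ \text{ and }\ \pi_{wv}\vec s^{\,q_w}=\vec t^{\,q_v}.$$

Together with (3), this has two consequences.

- (a) If $wR_\lambda v$, then $q_w\to_\lambda q_v$.
- (b) If $q_w\to_\lambda q'\in Q$, then $wR_\lambda v$ for some $v$ with $q_v=q'$.

We show by induction on $\eta\in\Sigma$ that $(E,w)\models\eta$ iff $\eta\in\Sigma_{q_w}$.

*Atoms and Boolean cases.* These follow from (T2), the injectivity of $\iota_w$, and the construction of the laws.

*Case $K_\lambda\chi$.* If the formula is in $\Sigma_{q_w}$, use (a) and (1). If it is not, use (Q1) and (b).

*Case $\gamma=C_\Lambda(\psi,\chi)$.* Suppose $\gamma\in\Sigma_{q_w}$. By (T4), (a), (1) and the hypothesis for $\psi$, membership of $\gamma$ is preserved along every $\Lambda$-step to a world satisfying $\psi$. By (T4) and the hypothesis for $\chi$, every world so reached satisfies $\chi$. If instead $\gamma\notin\Sigma_{q_w}$, use (b) to lift the path given by (Q2). The lifted path refutes $\gamma$.

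Thus $\phi_0$ holds at $(q_0,1)$. ∎

Lemma 1, Theorem 1 and Propositions 3 and 4 show that every consistent formula is satisfiable. This proves Theorem 2.

### A.2 Proof of Theorem 3

The equivalence in Lemma 1 is valid over $\mathcal S$ and over all its finite restrictions for $\phi$. So we may assume that $\phi$ is static.

(1) ⇒ (3). By soundness and Proposition 3, $\phi$ has a quasi-model. Run Proposition 4 with a finite group. There are then finitely many worlds and finitely many classes of values. The only property of an infinite range used in that proof is that it contains its part of $N$ and has room for these classes and two more values. Every large enough restriction has this property, after renaming values that do not occur in $\phi$.

(3) ⇒ (2) is immediate.

(2) ⇒ (1). Choose a retraction of each range onto its restriction, and precompose all laws with these retractions. Equal laws remain equal. Parents are unchanged, and so are the values of the terms in $\phi$. Hence $\phi$ remains true. ∎

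### A.3 Proof of Theorem 4

**Upper bound.** Compute $\phi_0$ by Lemma 1. Its size is at most exponential, while $|N|$ and $k$ are linear in the input. So $\mathbf b$ is at most doubly exponential.

Consider the types whose sets $B_q(X)$ lie inside fixed sets of size $\mathbf b$. Their function tables have at most $\mathbf b^k$ entries, and their relations have at most $\mathbf b^{|\phi_0|}$ entries. Types and links therefore have descriptions of doubly exponential length, and can all be listed and checked in triply exponential time.

Following Pratt [22], repeatedly delete any type that violates (Q1) or (Q2) relative to the remaining types. No member of a quasi-model is ever deleted, and the final set satisfies both conditions. By soundness and Propositions 3 and 4, $\phi_0$ is satisfiable iff $\phi_0\in\Sigma_q$ for some surviving $q$.

**Lower bound.** We first simulate a class of first-order rules. We then add quantifiers over doubly exponentially many addresses, and use these to encode an alternating machine.

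*Step 1: rules.* Fix $n\ge1$. Consider structures with sorts $Z,X_0,\dots,X_n$, each a copy of $\mathbb N$, with functions $h_i:X_i\times X_i\to X_{i+1}$ and finitely many predicates. A *rule* is a sentence

$$\forall\vec x\,\big(P(\vec x)\to\eta\big).$$

Here $\eta$ is a Boolean combination of equalities and formulas $\exists\vec y\,R(\vec s,\vec y)$. The variables in $\vec x,\vec y$ are distinct, and $\vec y$ may be empty. The terms $\vec s$ and the terms in equalities are built from $\vec x$, $0$, $1$ and the $h_i$. A *model* of a set of rules is a structure that satisfies them and in which a designated predicate $\mathrm{Init}$ on $Z$ is non-empty.

Take exogenous variables $U,I,J$ and endogenous variables $Z,X_0,\dots,X_n,Y_0,\dots,Y_{n-1}$. All ranges are copies of $\mathbb N$, and there is one agent, who knows all laws. Treat predicate symbols as values of $J$. Let $\alpha$ set $U,I,J$ to $0$, and define

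$$\mathsf h_i(s,t)=(X_{i+1})_{\alpha,\;X_i=s,\;Y_i=t'},\qquad\text{where }t'=(Y_i)_{\alpha,\;X_i=t}.$$

For an argument position $j\ge1$ of sort $S$, let $r_j$ be the term $S_{I=j}$. Translate a rule as $K(J{=}P\to\eta^*)$. The operation $*$ replaces $x_j$ by $r_j$, $h_i$ by $\mathsf h_i$, and $\exists\vec y\,R(s_1,\dots,s_m,\vec y)$ by

$$\hat K^{(s_1^*,\dots,s_m^*)/(r_1,\dots,r_m)}(J{=}R).$$

A finite set of rules has a model iff the conjunction of its translations with $J{=}\mathrm{Init}$ is satisfiable.

Suppose the conjunction holds at $w$. Since $\alpha$ fixes all exogenous variables and the laws are known, $\mathsf h_i$ denotes one function $h_i$ throughout the class of $w$. Interpret $P$ as the set of values of $(r_1,r_2,\dots)$ at the worlds of that class where $J=P$. The translations then say exactly that the rules hold.

Conversely, given a model of the rules, take one world for each true fact $P(\vec b)$, and make all worlds indistinguishable. At that world, $J=P$, $I=0$, and $U$ codes $\vec b$. Use the following laws. If $I=j\ge1$, every endogenous variable takes the $j$th entry of the sequence coded by $U$, or $0$ if there is none. If $I=0$, then $Z:=0$, $X_0:=0$, $Y_i:=X_i$ and $X_{i+1}:=h_i(X_i,Y_i)$. These laws are recursive, and the preceding construction recovers the given structure from them.

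*Step 2: address quantifiers.* Put $A_0=\{0,1\}$ and $A_{i+1}=h_i(A_i\times A_i)$. We can also express

$$\forall\vec x\,\big(P(\vec x)\to\forall y\in A_i\ \eta\big).$$

Introduce new predicates $\mathrm{Call}_j$ and $\mathrm{Ret}_j$ for $j\le i$. The arguments of $\mathrm{Call}_j$ are $(\vec x,e_{i-1},y_{i-1},\dots,e_j,y_j)$, with each $e_l$ of sort $X_0$ and $y_l$ of sort $X_l$. The predicate $\mathrm{Ret}_j$ has one more argument, of sort $X_j$. Use the universal closures of the following, for $j<i$:

$$\begin{aligned}
P(\vec x)&\to\mathrm{Call}_i(\vec x),\\
\mathrm{Ret}_i(\vec x,y)&\to\eta,\\
\mathrm{Call}_0(\vec z)&\to\mathrm{Ret}_0(\vec z,0)\wedge\mathrm{Ret}_0(\vec z,1),\\
\mathrm{Call}_{j+1}(\vec z)&\to\mathrm{Call}_j(\vec z,0,0),\\
\mathrm{Ret}_j(\vec z,e,y,y')&\to\big(e{=}0\to\mathrm{Call}_j(\vec z,1,y')\big)\wedge\big(e{=}1\to\mathrm{Ret}_{j+1}(\vec z,h_j(y,y'))\big).
\end{aligned}$$

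By induction on $j$, $\mathrm{Call}_j(\vec z)$ implies $\mathrm{Ret}_j(\vec z,b)$ for all $b\in A_j$. For the step, $\mathrm{Call}_{j+1}(\vec z)$ yields in turn $\mathrm{Ret}_j(\vec z,0,0,b)$, $\mathrm{Call}_j(\vec z,1,b)$, $\mathrm{Ret}_j(\vec z,1,b,b')$ and $\mathrm{Ret}_{j+1}(\vec z,h_j(b,b'))$, for all $b,b'\in A_j$. So the new rules imply the original sentence.

Conversely, any structure satisfying that sentence expands to one satisfying the new rules. Let $\mathrm{Call}_j$ hold iff $P(\vec x)$ holds and $y_l\in A_l$ whenever $e_l=1$. Let $\mathrm{Ret}_j(\vec z,y)$ hold iff $\mathrm{Call}_j(\vec z)$ holds and $y\in A_j$.

Iterating this construction, we may allow up to four universal address quantifiers in a rule at polynomial cost.

*Step 3: machines.* By [11], 3EXPTIME equals alternating doubly exponential space. So it is 3EXPTIME-hard to decide whether an alternating machine accepts the blank tape, given $n$ in unary and given that its configurations fit in $2^{2^n}$ cells.

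Write configurations as words of that length, with end markers $\#$ that are never visited and with the state attached to the scanned symbol. We may assume that each configuration has two successors, and that halting configurations are their own successors. An inner cell of the $j$th successor is a function $d_j$ of the three surrounding cells of its predecessor.

Below, $x,x',y,y'$ are universally quantified addresses, and an omitted level index means $n$. The first four formulas use the familiar squaring construction of a long order (cf. [10]).

Under the premise $\mathrm{Init}(u)$, require the following, for $i<n$:

$$\begin{gathered}
\mathrm{Min}_0(0)\wedge\mathrm{Max}_0(1)\wedge\mathrm{Suc}_0(0,1),\\
\big(\mathrm{Min}_i(x)\to\mathrm{Min}_{i+1}(h_i(x,x))\big)\wedge\big(\mathrm{Max}_i(x)\to\mathrm{Max}_{i+1}(h_i(x,x))\big),\\
\mathrm{Suc}_i(y,y')\to\mathrm{Suc}_{i+1}(h_i(x,y),h_i(x,y')),\\
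\mathrm{Suc}_i(x,x')\wedge\mathrm{Max}_i(y)\wedge\mathrm{Min}_i(y')\to\mathrm{Suc}_{i+1}(h_i(x,y),h_i(x',y')),\\
\mathrm{Conf}(u)\wedge\neg\mathrm{Acc}(u),\\
\mathrm{Min}(x)\wedge\mathrm{Suc}(x,y)\to S_{\rm start}(u,y),\\
\mathrm{Suc}(x,x')\wedge\mathrm{Suc}(x',y)\wedge\mathrm{Suc}(y,y')\to S_{\rm blank}(u,y).
\end{gathered}$$

Under the premise $\mathrm{Conf}(u)$, require

$$\exists u_1u_2\,\mathrm{Next}(u,u_1,u_2),\qquad\mathrm{Min}(x)\vee\mathrm{Max}(x)\to S_\#(u,x).$$

Under the premise $\mathrm{Next}(u,u_1,u_2)$, for $j=1,2$ and all symbols $b,c,e$, require $\mathrm{Conf}(u_j)$ and

$$\begin{gathered}
\mathrm{Suc}(x,y)\wedge\mathrm{Suc}(y,y')\wedge S_b(u,x)\wedge S_c(u,y)\wedge S_e(u,y')\to S_{d_j(b,c,e)}(u_j,y),\\
S_c(u,x)\wedge\eta_c\to\mathrm{Acc}(u).
\end{gathered}$$

Here $\eta_c$ is true if $c$ carries an accepting state. It is $\mathrm{Acc}(u_1)\vee\mathrm{Acc}(u_2)$ for an existential state, $\mathrm{Acc}(u_1)\wedge\mathrm{Acc}(u_2)$ for a universal state, and false otherwise.

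Consider the $2^{2^i}$ terms of sort $X_i$ built from the constants $0,1$ of sort $X_0$, ordered lexicographically. In any model, induction on $i$ shows that the first satisfies $\mathrm{Min}_i$, the last satisfies $\mathrm{Max}_i$, and consecutive ones satisfy $\mathrm{Suc}_i$. Index tape cells by these terms for $i=n$.

Say that $u$ *carries* a configuration if $\mathrm{Conf}(u)$ holds, and $S_c(u,x)$ holds whenever cell $x$ contains $c$. Any element of $\mathrm{Init}$ carries the initial configuration. If $u$ carries a reachable configuration, there are $u_1,u_2$ with $\mathrm{Next}(u,u_1,u_2)$, and they carry its successors. By induction on the definition of acceptance, every $u$ that carries an accepted reachable configuration satisfies $\mathrm{Acc}$. So if the machine accepts, the rules have no model.

If it does not accept, choose injective functions $h_i$, let elements of $Z$ code the reachable configurations, and give every predicate its intended meaning. This is a model.

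The reduction is polynomial, and 3EXPTIME is closed under complement. ∎

### A.4 Proof of Theorem 5

Harel [18] proved the following problem $\Sigma_1^1$-complete. Given finitely many tiles, with horizontal and vertical matching relations $H_1,H_2$ and a distinguished tile $\tau_0$, is there a tiling of $\mathbb N^2$ with $\tau_0$ infinitely often in the first column? We reduce it to satisfiability, treating tiles as natural numbers.

Take exogenous variables $U,T,I$ with ranges $\mathbb N^2$, $\mathbb N$ and $\{0,\dots,4\}$. Take endogenous variables $X,Y$ whose ranges are copies of $\mathbb N\cup\{\infty\}$. For $j=1,2$, put $p_j=X_{I=j}$, and define $p_j^+$ according to the case.

1. Put $p_j^+=X_{\alpha,\,Y=t_j}$, where $t_j=Y_{\alpha,\,X=p_j}$ and $\alpha$ sets $U=(0,0)$, $T=0$ and $I=0$.
2. Put $p_j^+=X_{I=j+2}$, and add the conjunct $K\bigwedge_j[a?p_j]\mathrm{Kv}_a\,p_j^+$ to the formula below.

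In both cases, there are functions $g_j$ with $p_j^+=g_j(p_j)$ throughout the agent's class. In case 1 this holds because the laws are known, and in case 2 because of the added conjunct. Define the guards

$$\epsilon=(p_1,p_2)/(p_1,p_2),\qquad\rho_1=(p_1^+,p_2)/(p_1,p_2),\qquad\rho_2=(p_1,p_2^+)/(p_1,p_2),$$

and put $\Lambda=\{(\{a\},\rho_2)\}$. The formula is the conjunction of

$$K\bigvee_\tau\Big(K^\epsilon(T{=}\tau)\wedge\bigwedge_{j=1,2}\big(\hat K^{\rho_j}\top\wedge K^{\rho_j}\bigvee_{\tau H_j\tau'}T{=}\tau'\big)\Big)$$

and $C_\Lambda\big(\top,\neg C_\Lambda(\top,T\ne\tau_0)\big)$.

Suppose it holds at $w$. Let $W_{m,n}$ be the set of worlds in the class of $w$ at which $(p_1,p_2)$ has the value $(g_1^m(p_1^w),g_2^n(p_2^w))$. For a member of $W_{m,n}$, the sets of successors under $\epsilon$, $\rho_1$ and $\rho_2$ are exactly $W_{m,n}$, $W_{m+1,n}$ and $W_{m,n+1}$. By the first conjunct, all these sets are non-empty, $T$ is constant on each, and the resulting tiles match. By the second, $\tau_0$ occurs infinitely often in the first column.

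Conversely, take such a tiling. Let the worlds be the points $(m,n)$, all indistinguishable, with $U=(m,n)$, $I=1$ and $T$ the tile at that point. The law of $Y$ is $Y:=X$. When $U=(m,n)$, the law of $X$ returns $m$, $n$, $m+1$, $n+1$ for $I=1,2,3,4$ respectively. For $I=0$, it returns $Y+1$ in case 1, where $\infty+1=\infty$, and it returns $0$ in case 2.

In case 2 the laws are recursive. In case 1 they have unique solutions: feedback occurs only when $I=0$ and neither $X$ nor $Y$ is intervened on, and then the sole solution is $X=Y=\infty$. In both cases $p_j^+=p_j+1$, so the formula holds at $(0,0)$. Satisfiability is therefore $\Sigma_1^1$-hard, and validity is $\Pi_1^1$-hard. ∎
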